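\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GG}{\mathbb{G}}

\title{Self-Organizing Random Regular Graphs:\\
A Short Proof of the Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma designed a local protocol
that turns a connected network of average degree $k>2$ into a connected
$m$-regular one with $m\in[k,k+2]$. They showed that, conditionally on
$m$, the limiting distribution is uniform. Their proof imports a
theorem on degree balancing and another that contains the
irreducibility of the edge-flip chain. We give a short proof, valid for
$k\geq2$, that assumes only textbook facts about finite Markov chains.
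It rests on one observation: edge flips can make a node of maximum
degree in a connected graph adjacent to any other node. This yields
both degree balancing and, through an induction that removes one node
at a time, irreducibility.
\end{abstract}

\section{Introduction}

The agents of a network and the links between them form a graph, and
the network tolerates faults better when this graph is well connected.
Since links are costly, the graph should also be sparse. Random regular
graphs of degree at least three meet both requirements with high
probability \cite{Hoory}. It is therefore useful to have local rules by
which the agents can build such a graph from the one they start with.

Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma \cite{YES} gave four such
rules and a randomized protocol that executes them concurrently. Their
main result \cite[Theorem 5.5]{YES} concerns a connected initial graph
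of average degree $k>2$. It says that the distribution of the network
converges to a mixture of uniform distributions on connected
$m$-regular graphs, with $m\in[k,k+2]$. Two combinatorial facts carry
the proof: a regular graph can always be reached, and the connected
regular graphs of one degree can all be reached from each other. For
both facts, \cite{YES} relies on theorems proved elsewhere.

In this paper, we prove both facts from the definitions and deduce the
limit theorem for the same protocol, for all $k\geq2$. The main
simplification concerns the second fact. We prove it for the larger
class of connected graphs whose degrees differ by at most one. In this
class, flips can give one node a prescribed neighborhood in such a way
that deleting the node leaves a graph of the same class. Induction then
finishes the argument. The same two lemmas that drive this induction
also shorten the proof of the first fact.

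Section~\ref{relwork} discusses earlier proofs, and
Section~\ref{prelim} fixes notation. Section~\ref{scheme} states the
rules and proves the two combinatorial facts. Section~\ref{distalg}
describes the protocol and proves the limit theorem.
Section~\ref{conclusion} closes with a summary.

\section{Related Work}
\label{relwork}

The proof in \cite{YES} quotes a convergence theorem for degree
balancing from \cite{YES13} and a limit theorem for integer average
degrees from \cite{YES14}. The latter builds on the \emph{flip} of
Mahlmann and Schindelhauer \cite{MS}, who proved that flips connect the
connected regular graphs of any given degree at least three.

Another route to irreducibility goes through switches, which exchange
the ends of two edges that may be far apart. Taylor \cite{Taylor}
showed that switches join any two connected graphs with the same
degrees without leaving the connected graphs. One must then simulate
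each such switch by flips. Simulations of this kind were developed by
Feder et al.\ \cite{FGMS} and, for even degree, by Cooper et al.\
\cite{CDGH}, in order to bound mixing times. The results of \cite{FGMS}
also cover some irregular degree sequences. Our argument needs neither
Taylor's theorem nor a simulation. It is the argument, rather than the
irreducibility statement, that we offer as new.

Joining one node to the nodes of largest degree and then deleting it is
the classical reduction of Havel \cite{Havel} and Hakimi \cite{Hakimi}.
Horv\'at and Modes \cite{HM} showed that always choosing a node of
smallest degree constructs a connected realization whenever one exists.
We use the same order, and show that flips can carry out each step when
the degrees differ by at most one. Baird and Tiba \cite{BT} balance the
degrees of a connected graph by edge slides that are not subject to the
degree condition imposed here.

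Several ideas are retained from \cite{YES}: the bookkeeping of
connectivity and flags, the steering of the edge count to an integer
average degree, the shortening of a cycle to a triangle, and the
reversal of a step to prove symmetry. We prove each in the form that we
need. In Lemma~\ref{triangle} we keep two different degrees on the
cycle while shortening it, which removes the case analysis of
\cite[Lemma 4.9]{YES}.

\section{Preliminaries}
\label{prelim}

All graphs $\G=(V,E)$ are finite, simple, and undirected, and $n=|V|$.
Nodes are distinguishable, so isomorphic graphs are not identified.
Node $i$ has neighborhood $\N_i$ and degree $d_i$. The minimum,
maximum, and average degrees are $\delta$, $\Delta$, and $\bar d$. A
graph is \emph{almost regular} if $\Delta-\delta\leq1$. We write $\G-v$
for the subgraph induced by $V\setminus\{v\}$.

For an edge $ij$, the \emph{exclusive neighbors} of $i$ form the set
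\[
X_{ij}=\N_i\setminus(\N_j\cup\{j\}).
\]
Common neighbors contribute equally to $d_i$ and $d_j$, so
\begin{equation}
\label{count}
|X_{ij}|-|X_{ji}|=d_i-d_j .
\end{equation}

A \emph{labeled graph} $(V,E,w)$ also has a flag $w_i\in\{0,1\}$ at
each node. We write $|w|=\sum_i w_i$.

We use two standard facts about finite Markov chains (e.g., \cite{LP}).
\begin{itemize}
\item[(M1)] A set of states that is reachable from every state is
almost surely visited.
\item[(M2)] An irreducible chain whose transition matrix is symmetric
and has a positive diagonal converges to the uniform distribution from
every initial state.
\end{itemize}

\section{Decentralized Formation of Random Regular Graphs}
\label{scheme}

\subsection{Problem Formulation}

The grammar $\Phi^*$ of \cite{YES} consists of the following rules,
each applied at an edge $ij$.
\begin{itemize}
\item[$r_1$:] Let $d_i>d_j$ and $h\in X_{ij}$. Either replace $ih$ by
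$jh$ (a \emph{slide}), or, provided $w_i=0$, add $jh$ and set $w_i=1$
(an \emph{addition}).
\item[$r_2$:] Let $h\in X_{ij}$ and $f\in X_{ji}$. Replace $ih,jf$ by
$jh,if$ (a \emph{flip}).
\item[$r_3$:] Let $d_i>d_j$, $w_i=1$, and $h\in\N_i\cap\N_j$. Delete
$ih$ and set $w_i=0$ (a \emph{deletion}).
\item[$r_4$:] Exchange $w_i$ and $w_j$ (a \emph{swap}).
\end{itemize}
We call one application of a rule a \emph{move}. A move preserves
connectivity: it keeps $ij$, and afterwards the ends of any removed
edge are joined by a path of length two through $ij$. It also preserves
$|E|-|w|$. Hence, if the initial graph is connected, has average degree
$k$, and has $w=\mathbf0$, then the network stays in the finite set of
\emph{states}
\[
\GG=\{(V,E,w)\text{ connected} : |E|=kn/2+|w|\}.
\]
Every state satisfies
\begin{equation}
\label{flags}
|w|=(\bar d-k)n/2 ,
\end{equation}
and so $k\leq\bar d\leq k+2$.

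Swaps can rearrange the flags arbitrarily, because the transpositions
along the edges of a connected graph generate all permutations of $V$.
A flip preserves every degree and is undone by another flip. Moreover,
a flip of $\G-v$ is also a flip of $\G$, since its conditions concern
only the adjacencies among its four nodes.

\subsection{Degree Balancing}

Let $xp$ be an edge with $d_x\geq d_p$, and let $q\in X_{px}$. By
\eqref{count}, there is some $h\in X_{xp}$. Hence a flip replaces
$pq,xh$ by $xq,ph$. We say that \emph{$x$ takes $q$ from $p$}.

\begin{lem}
\label{walk}
In a connected graph, flips can make a given node $x$ of maximum degree
adjacent to any given node $y\neq x$.
\end{lem}

\begin{proof}
If $x$ and $y$ are not adjacent, let $x,p,q,\dots,y$ be a shortest path
between them (possibly $q=y$). Then $q\in X_{px}$ and $d_x\geq d_p$, so
$x$ can take $q$ from $p$. Each removed edge contains $x$ or $p$, so
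$x,q,\dots,y$ is now a shorter path. Repeat.
\end{proof}

\begin{lem}
\label{balance}
Slides and flips can make any connected graph almost regular.
\end{lem}

\begin{proof}
Suppose that $d_x=\Delta$ and $d_y\leq\Delta-2$. Make $x$ adjacent to
$y$ by Lemma~\ref{walk}. By \eqref{count}, there is some $h\in X_{xy}$.
Sliding $xh$ to $yh$ lowers $\sum_i d_i^2$ by $2(d_x-d_y-1)>0$, so this
can be repeated only finitely often.
\end{proof}

\subsection{Link Randomization}

The next lemma performs one Havel--Hakimi step by flips.

\begin{lem}
\label{peel}
Let $\G$ be connected and almost regular, with $n\geq2$. Let $v$ have
minimum degree, and let $S$ consist of $d_v$ nodes of
$V\setminus\{v\}$ with the largest degrees in $\G$, ties being broken
arbitrarily. Then flips can transform $\G$ so that $\G-v$ is connected
and $\N_v=S$.
\end{lem}

\begin{proof}
Suppose that $\G-v$ is disconnected, and let $C$ be a largest
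component of it. Since $\G$ is connected, $v$ has neighbors $y\in C$
and $x\notin C$. Then $y\in X_{vx}$ and $d_x\geq d_v$, so $x$ can take
$y$ from $v$. In $\G-v$, this adds $xy$ and removes one edge that is
disjoint from $C$. The largest component therefore grows. Repeating, we
make $\G-v$ connected.

Now suppose that $\N_v\neq S$. Choose $y\in\N_v\setminus S$, and choose
$x\in S\setminus\N_v$ with $d_x$ as large as possible. (The symbols
$d_i$ always denote degrees in $\G$.) Then $x$ has maximum degree in
$\G-v$. Indeed, its degree there is still $d_x$. Any node $z$ with
$d_z>d_x$ lies in $S$, hence in $\N_v$ by the choice of $x$, and so has
degree $d_z-1=d_x$ in $\G-v$.

Apply Lemma~\ref{walk} in $\G-v$ to make $x$ adjacent to $y$. This
keeps $\G-v$ connected and leaves $\N_v$ unchanged. We have
$v\in X_{yx}$, and $d_x\geq d_y$ by the choice of $S$, so $x$ can take
$v$ from $y$. In $\G-v$, this replaces an edge $xh$ by $yh$ and keeps
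$xy$, so $\G-v$ remains connected. In $\N_v$, it replaces $y$ by $x$.
Repeat until $\N_v=S$.
\end{proof}

\begin{theorem}
\label{irred}
Any two connected almost regular graphs on $V$ that give each node the
same degree are joined by a sequence of flips.
\end{theorem}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Apply
Lemma~\ref{peel} to both graphs, with the same $v$ and $S$, and call
the results $\G$ and $\G'$. Then $\G-v$ and $\G'-v$ are connected and
give each node the same degree. They are almost regular, because
lowering some of the largest degrees by one keeps all differences at
most one. By induction, flips transform $\G-v$ into $\G'-v$. As
$\N_v=S$ in both graphs, the same flips transform $\G$ into $\G'$.
Since flips are reversible, the original graphs are joined too.
\end{proof}

\subsection{Average Degree Manipulation}

Call a cycle \emph{mixed} if its nodes do not all have the same degree.
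A deletion requires a mixed triangle.

\begin{lem}
\label{triangle}
If $\G$ is connected, $\Delta=\delta+1$, and $\delta\geq3$, then flips
can transform $\G$ into a graph with a mixed triangle.
\end{lem}

\begin{proof}
By Lemma~\ref{peel}, we may assume that a node $v$ of degree $\delta$
has a neighbor of degree $\Delta$ and that $\G-v$ is connected. Since
$v$ has another neighbor, the edge between these two nodes lies on a
cycle, which is mixed.

Let $C$ be a mixed cycle of length at least four, and let $ij$ be an
edge of $C$ with $d_i\neq d_j$. If $i$ and $j$ have a common neighbor,
we are done, so assume that they have none. Choose a third node $c$ of
$C$. Exchanging the names $i$ and $j$ if necessary, we have
$d_c\neq d_i$. Let $i,j,f$ be consecutive on $C$, and let $ih$ be an
edge that is not in $C$, which exists because $d_i\geq3$. Then
$h\in X_{ij}$ and $f\in X_{ji}$, so a flip replaces $ih,jf$ by $jh,if$.
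The new edge $if$ bypasses $j$ and gives a shorter cycle. This cycle
contains $i$ and $c$, so it is mixed. Repeat.
\end{proof}

\begin{lem}
\label{reach}
If $k\geq2$, then from every state of $\GG$ some sequence of moves
leads to a regular state.
\end{lem}

\begin{proof}
Let $m$ be the even integer in $(k,k+2]$. Then $m\geq4$, and $mn/2$ is
an integer. Suppose that no regular state is reachable from some state.
Among the states reachable from it, choose one with $|E|$ closest to
$mn/2$. By Lemma~\ref{balance}, we may take it to be almost regular.
It is not regular, so $\delta<\bar d<\Delta=\delta+1$. In particular,
$\bar d\neq m$.

If $\bar d<m$, then $|w|<n$ by \eqref{flags}. By connectivity, some
edge $ij$ has $d_i>d_j$, and $X_{ij}\neq\emptyset$ by \eqref{count}.
Swap a zero flag to $i$ and perform an addition.

If $\bar d>m$, then $|w|>0$ by \eqref{flags}, and $\delta\geq m\geq4$.
Use Lemma~\ref{triangle} to create a triangle $ijh$ with $d_i>d_j$.
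Swap a unit flag to $i$ and perform a deletion.

In both cases $|E|$ moves closer to $mn/2$, a contradiction.
\end{proof}

\section{Distributed Implementation}
\label{distalg}

Fix $\epsilon,\beta\in(0,1)$. One step of the protocol
\cite[Algorithm~II]{YES} runs as follows, with uniform and independent
draws unless stated otherwise.
\begin{enumerate}
\item Each node is inactive with probability $\epsilon$. Each active
node \emph{picks} a neighbor. Let $R_i$ be the set of nodes that pick
$i$. Two nodes that pick each other are \emph{matched}.
\item Each matched pair draws one of the four rules. Name its nodes
$i,j$ so that $d_i\geq d_j$, breaking ties by a fixed order.
\item For $r_1$ or $r_3$, if $d_i>d_j$ and $|R_i|\geq2$, then $i$ draws
$h\in R_i\setminus\{j\}$. Rule $r_1$ is attempted as an addition with
probability $\beta$ and as a slide otherwise. For $r_2$, if
$|R_i|,|R_j|\geq2$, then $i$ draws $h\in R_i\setminus\{j\}$ and $j$
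draws $f\in R_j\setminus\{i\}$.
\item The pair executes its move if the required nodes were drawn and
the conditions of the move hold. Otherwise it does nothing.
\end{enumerate}

Each node picks at most once, so the sets $R_i\cup R_j$ of distinct
matched pairs are disjoint. A pair changes only edges and flags inside
its own set. Its conditions depend only on those edges and flags and on
$d_i,d_j$, none of which another pair can change. A step is therefore a
sequence of moves that do not affect each other, and the protocol is a
Markov chain $\G(t)$ on $\GG$. Let $P^*$ be its transition matrix.

Every single move is a transition of positive probability. It suffices
that only the nodes of the move are active, that $i$ and $j$ pick each
other, that $h$ picks $i$ and $f$ picks $j$ where these occur, and that
the right rule and variant are drawn. Also $P^*(\G,\G)>0$, since all
nodes may be inactive.

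Let $\GG^0_{n,m}$ be the set of $m$-regular states. By \eqref{flags},
it is empty unless $m$ belongs to
\[
M=\{m\in\mathbb N : k\leq m\leq k+2,\ mn\text{ is even}\}.
\]
When it is nonempty, let $\mu^*_m$ be the uniform distribution on it.

\begin{lem}
\label{classes}
Each nonempty $\GG^0_{n,m}$ is a closed communicating class on which
$P^*$ is symmetric.
\end{lem}

\begin{proof}
Only flips and swaps apply to a regular state, so the class is closed.
All its states have the same $|w|$ by \eqref{flags}. They communicate,
because Theorem~\ref{irred} lets us match the edges and swaps let us
match the flags.

For symmetry, let $\omega$ be the record of all random choices in a
step from $\G\in\GG^0_{n,m}$ to $\G'$. If $a$ nodes are active and $b$
pairs are matched, then $\omega$ has probability
\begin{equation}
\label{record}
\epsilon^{n-a}\Bigl(\frac{1-\epsilon}{m}\Bigr)^{a}4^{-b}
\prod\frac{1}{(|R_i|-1)(|R_j|-1)},
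\end{equation}
where the product is over the pairs that draw nodes for $r_2$.

Define $\omega'$ by changing $\omega$ only at the executed flips. For a
flip that replaced $ih,jf$ by $jh,if$, let $h$ pick $j$, let $f$ pick
$i$, let $i$ draw $f$, and let $j$ draw $h$. The removed edges $ih$ and
$jf$ were used only by the picks of $h$ and $f$, so $\omega'$ is a
valid record at $\G'$. It has the same active nodes, the same matched
pairs, and the same sizes $|R_i|$. By \eqref{record}, it has the same
probability as $\omega$.

Under $\omega'$, every flip and swap of $\omega$ is undone. A pair that
did nothing again does nothing, since its draws and the edges inside
its set are unchanged. Thus $\omega'$ leads from $\G'$ to $\G$.
Applying the construction twice returns $\omega$, so it is a
probability-preserving bijection between the records of the two
transitions. Hence $P^*(\G,\G')=P^*(\G',\G)$.
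\end{proof}

We can now prove \cite[Theorem 5.5]{YES}, which is stated there for
$k>2$.

\begin{theorem}
\label{main}
Let $\epsilon,\beta\in(0,1)$, and let $\G(0)=\G=(V,E,\mathbf0)$ be
connected with average degree $k\geq2$. Then $\G(t)$ almost surely
enters one of the sets $\GG^0_{n,m}$, $m\in M$, and stays there. Its
distribution converges to
\[
\mu^*_{\G}=\sum_{m\in M}\Pr[\G\to\GG^0_{n,m}]\,\mu^*_m ,
\]
where $\Pr[\G\to\GG^0_{n,m}]$ is the probability of ever entering
$\GG^0_{n,m}$, and terms with $\GG^0_{n,m}=\emptyset$ are omitted.
\end{theorem}

\begin{proof}
Let $T$ be the first time at which $\G(t)$ is regular. Every move has
positive probability, so Lemma~\ref{reach} and (M1) give $T<\infty$
almost surely. By Lemma~\ref{classes}, the chain never leaves the class
that contains $\G(T)$. Condition on $T=s$ and on the state
$\G(s)\in\GG^0_{n,m}$. By the Markov property, Lemma~\ref{classes},
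and (M2), the conditional distribution of $\G(t)$ tends to $\mu^*_m$.
Averaging over $s$ and $\G(s)$, by dominated convergence, gives the
formula.
\end{proof}

Every connected $m$-regular graph on $V$ occurs in $\GG^0_{n,m}$ with
the same number of flag vectors, namely $\binom{n}{(m-k)n/2}$.
Therefore, conditionally on $m$, the limiting network is also uniform
over these graphs when the flags are ignored.

\section{Conclusions}
\label{conclusion}

We gave a self-contained proof of the limit theorem of \cite{YES} for
connected initial graphs of average degree at least two. A node of
maximum degree can be brought next to any other node by flips. Applied
in $\G$, this balances the degrees. Applied in $\G-v$, it prescribes
the neighborhood of $v$, which gives irreducibility by induction and
supplies the mixed cycle needed to delete an edge. Like the original
proof, ours is qualitative and does not estimate the rate of
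convergence.

\end{document}
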